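\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\osg}[1]{\left[#1\right]^{\prec}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PS}{\mathbb{P}}
\newcommand{\Bm}[2]{\lambda_{#1}\left(#2\right)}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the equivalence of three notions\\[1.7mm]
of independence on discrete probability spaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Consider finitely many computable random variables on a discrete probability space with a recursively enumerable sample space. Assuming that the distributions of all but the last variable are computable, Tadaki proved that three notions coincide: the independence of the variables, the independence of the ensembles which they generate, and independence in the sense of van Lambalgen's Theorem. His proof goes through both halves of a generalization of that theorem. We give a shorter proof in which one half is not needed, because the law of large numbers, which the known proof uses anyway, can do its work. By changing one clause in the proof, we then show that the equivalence holds with no computability assumption on the distributions. In that generality the omitted half of van Lambalgen's Theorem is false.
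\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic randomness, discrete probability space, ensemble, independence, blind randomness, law of large numbers, van Lambalgen's Theorem
\end{quotation}

\tableofcontents

\section{Introduction}

Independence is defined by an identity between probabilities. Algorithmic randomness makes it possible to recognize it in one infinite record of outcomes.

Suppose, for example, that two dice are thrown together again and again, and that each die has its own record. One may call the records independent if the sequence of pairs is random for the product distribution. One may also call them independent if the first record is random even for an observer who can read all of the second.

\begin{quote}
\textbf{Question}: Why does each of these properties of the records hold exactly when the dice are independent in the usual sense?
\end{quote}

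Tadaki proved that they do, under a computability assumption on the distributions, for finite probability spaces in \cite{T16} and for countably infinite ones in \cite{T19}. We refer to this result, in which \cite{T19} culminates, as the \emph{equivalence theorem}. Our purpose is to prove it more directly.

\subsection{Historical background}

Von Mises \cite{vM64} described independence by means of selection: the frequencies in one sequence should stay the same when its places are selected according to the outcomes in another. Martin-L\"of \cite{M66} defined random sequences by effective tests. For the fair coin, van Lambalgen's Theorem \cite{vL87} says that a pair $(x,y)$ is Martin-L\"of random if and only if $y$ is random and $x$ is random relative to $y$.

The shortest proofs of that theorem known to us are of the kind given by Day and Reimann \cite[Theorem~1.7]{DR} and by Bauwens, Shen, and Takahashi \cite[proofs of Theorems~2 and~5]{BST}. They consist of two separate arguments. For the ``only if'' half, an oracle test is made small for every oracle, either by trimming or by taking a universal oracle test, and is then integrated. For the ``if'' half, Markov's inequality is applied to the sections of a test for pairs. The latter argument can also be phrased with integral tests, as in the variant due to Rute \cite[Lemma~12]{R}.

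Tadaki \cite{T19} extended both halves to Bernoulli measures over infinite alphabets, following Nies \cite{N09}. His tests have no access to the measure. Such tests are called \emph{Hippocratic} or \emph{blind}. Kjos-Hanssen \cite{KH} showed that for a biased coin they define the same random sequences as tests which know the bias, since the bias can be estimated from the sequence. See Bienvenu et al.\ \cite{BGHRS} for other classes of measures.

\subsection{Contribution of the paper}

Let (i) stand for the independence of the random variables, (ii) for the randomness of the joint record with respect to the product distribution, and (iii) for relative randomness. The known proof establishes (i)$\Leftrightarrow$(ii) and (ii)$\Leftrightarrow$(iii) separately. It therefore has four parts, whichever proof of van Lambalgen's Theorem is put into it. We close a cycle of three.

\begin{center}
\begin{tabular}{lcc}
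\hline
Ingredient & Known proof & This paper\\
\hline
Computable maps preserve randomness & (i)$\Rightarrow$(ii) & (i)$\Rightarrow$(ii)\\
``Only if'' half of van Lambalgen's Theorem & (ii)$\Rightarrow$(iii) & (ii)$\Rightarrow$(iii)\\
``If'' half of van Lambalgen's Theorem, iterated & (iii)$\Rightarrow$(ii) & not used\\
Law of large numbers & (ii)$\Rightarrow$(i) & (iii)$\Rightarrow$(i)\\
\hline
\end{tabular}
\end{center}

The shortcut comes from von Mises' idea of selection. The proof of the law of large numbers does not change when an oracle selects the places to be counted, and in this form the law gives (iii)$\Rightarrow$(i) at once. We need it only along the powers of two, where Chebyshev's inequality suffices. We use no universal test, and we take no lemma from \cite{T16,T19}. Beyond textbook probability and computability, everything is proved below.

The shorter route also leads further. Replacing a probability by an observed frequency in one definition removes the computability assumption on the distributions (Theorem~\ref{general}). We have not found this statement in the literature. The known route cannot reach it, because the ``if'' half fails without computability (Proposition~\ref{counter}).

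For completeness we also prove Tadaki's generalization of van Lambalgen's Theorem at full strength. That proof is much shorter than the one in \cite{T19}, but it is the argument of \cite{DR,BST} in the present setting, and we do not claim to improve on theirs. Our simplification concerns the equivalence theorem.

\subsection{Organization of the paper}

Section~\ref{sec-pre} fixes the definitions and proves three standard lemmas. Section~\ref{sec-main} proves the equivalence theorem, and a reader who wants only that proof may stop there. Section~\ref{sec-general} removes the computability assumption. Section~\ref{sec-vL} treats the half of van Lambalgen's Theorem which we have avoided, and Section~\ref{sec-end} concludes.

\section{Preliminaries}\label{sec-pre}

\subsection{Basic notation and definitions}

We write $\N^+$ for the positive integers. In this paper an \emph{alphabet} is a nonempty recursively enumerable (r.e.) set $\Omega$, finite or infinite. The finite strings over $\Omega$ form the set $\Omega^*$, and the infinite sequences $x=x(1)x(2)\dotsc$ form $\Omega^\infty$. For $S\subset\Omega^*$, the set of sequences with a prefix in $S$ is $\osg{S}$. A \emph{cylinder} is a set $\osg{\sigma}:=\osg{\{\sigma\}}$.

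A \emph{discrete probability space} on $\Omega$ is a function $P\colon\Omega\to[0,1]$ whose values sum to $1$. These functions form the set $\PS(\Omega)$. We write $\lambda_P$ for the usual product measure on $\Omega^\infty$, under which the entries are independent with distribution $P$. We call $P$ \emph{computable} if $P(a)$ can be computed to any given precision from $a\in\Omega$. In that case $\Bm{P}{\osg{S}}$ is computable from a finite set $S$, since it is the sum of $\prod_iP(\sigma(i))$ over the prefix-minimal $\sigma\in S$.

The sequence of pairs $(x(i),y(i))$ is denoted by $x\times y$, and the product distribution by $P_1\times P_2$; likewise for more factors. When $x\times y$ is identified with $(x,y)$, the measure $\lambda_{P_1\times P_2}$ is the product of $\lambda_{P_1}$ and $\lambda_{P_2}$. The \emph{section} of a set $W$ at $y$ is $W^y:=\{x\mid x\times y\in W\}$.

A \emph{computable random variable} is a map $X\colon\Omega\to\Omega'$ between alphabets which is given by a partial recursive function defined on all of $\Omega$. Its distribution under $P$ is $X(P)$, and $X(x)$ is the sequence $X(x(1))X(x(2))\dotsc$. An event $A\subset\Omega$ is \emph{decidable} if its indicator $\chi_A$ is a computable random variable. Every recursive event is decidable.

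\subsection{Martin-L\"of randomness relative to an oracle}

Throughout, $\beta$ denotes an oracle consisting of finitely many infinite sequences over alphabets, possibly none. The following is the definition used in \cite{T19}.

\begin{definition}[Randomness and ensembles]\label{def-random}
Let $P\in\PS(\Omega)$. A \emph{Martin-L\"of $P$-test relative to $\beta$} is a set $\mathcal{C}\subset\N^+\times\Omega^*$, r.e.\ relative to $\beta$, such that each $\mathcal{C}_n:=\{\sigma\mid(n,\sigma)\in\mathcal{C}\}$ is prefix-free and $\Bm{P}{\osg{\mathcal{C}_n}}<2^{-n}$. A sequence is \emph{$P$-random relative to $\beta$} if it lies outside $\bigcap_n\osg{\mathcal{C}_n}$ for every such $\mathcal{C}$. When $\beta$ is empty, such a sequence is called an \emph{ensemble} for $P$.
\qed
\end{definition}

For fixed $\beta$ there are countably many tests, so $\lambda_P$-almost every sequence is $P$-random relative to $\beta$. In particular, ensembles exist.

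A looser form of test is more convenient. A sequence $(V_n)_{n\in\N^+}$ of subsets of $\Omega^\infty$ is \emph{$\beta$-open} if some machine, with input $n$ and oracles $x\in\Omega^\infty$ and $\beta$, halts exactly when $x\in V_n$. Such sets are open, because a halting computation reads finitely many entries. If moreover $\Bm{P}{V_n}=O(2^{-n})$, we call $(V_n)$ a \emph{$(P;\beta)$-test}. The first lemma is a form of Solovay's criterion.

\begin{lemma}\label{tests}
A sequence which is $P$-random relative to $\beta$ lies in only finitely many members of each $(P;\beta)$-test. Any other sequence lies in all members of some $(P;\beta)$-test.
\end{lemma}

\begin{proof}
For the second claim take $V_n=\osg{\mathcal{C}_n}$ in Definition~\ref{def-random}. For the first, let $(V_n)$ be a $(P;\beta)$-test. For a large constant $d$, the sets $W_n:=\bigcup_{j>n+d}V_j$ are $\beta$-open and have measure less than $2^{-n}$. Consider the $\sigma\in\Omega^*$ such that the machine for $W_n$, given $\sigma$ in place of $x$, halts within $\abs{\sigma}$ steps without reading beyond $\sigma$. This property is decidable from $n,\sigma,\beta$, so we can enumerate the set $\mathcal{C}_n$ of prefix-minimal such strings. Since $\osg{\mathcal{C}_n}=W_n$, we obtain a Martin-L\"of $P$-test relative to $\beta$ which captures every sequence lying in infinitely many $V_j$.
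\end{proof}

The next lemma is the preservation of randomness, which goes back to Zvonkin and Levin \cite{ZL70}. It applies in particular to $x\mapsto X(x)$ for a computable random variable $X$, with $Q=X(P)$.

\begin{lemma}\label{image}
Let $\Phi\colon\Omega^\infty\to\Theta^\infty$ be a total map, computed by an oracle machine, which carries $\lambda_P$ to $\lambda_Q$. If $\alpha$ is $P$-random relative to $\beta$, then $\Phi(\alpha)$ is $Q$-random relative to $\beta$.
\end{lemma}

\begin{proof}
The preimage under $\Phi$ of a $(Q;\beta)$-test is a $(P;\beta)$-test. Apply Lemma~\ref{tests}.
\end{proof}

\subsection{The law of large numbers}

In the following lemma, $c$ marks the places selected by the oracle. The use of rational approximations to keep the test blind is as in \cite[Theorem~5.2]{KH}.

\begin{lemma}\label{LLN}
Let $\alpha$ be $P$-random relative to $\beta$, let $A$ be a decidable event, and let $c\in\{0,1\}^\infty$ be computable from $\beta$. Then
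\[
  \lim_{j\to\infty}2^{-j}\sum_{i=1}^{2^j}c(i)\bigl(\chi_A(\alpha(i))-P(A)\bigr)=0.
\]
\end{lemma}

\begin{proof}
Put $p:=P(A)$ and $D_j(x,q):=2^{-j}\sum_{i=1}^{2^j}c(i)(\chi_A(x(i))-q)$. Under $\lambda_P$, the variable $D_j(x,p)$ has mean $0$ and variance at most $2^{-j}$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
  \Bm{P}{\{x\mid\abs{D_j(x,p)}\ge\varepsilon\}}\le\varepsilon^{-2}2^{-j}.
\end{equation}
Fix a rational $\varepsilon>0$ and a rational $q$ with $\abs{p-q}\le\varepsilon$, so that $\abs{D_j(x,p)-D_j(x,q)}\le\varepsilon$. By \eqref{cheb}, the sets $\{x\mid\abs{D_j(x,q)}\ge2\varepsilon\}$, $j\in\N^+$, form a $(P;\beta)$-test. Hence $\abs{D_j(\alpha,p)}<3\varepsilon$ for all large $j$, by Lemma~\ref{tests}.
\end{proof}

\section{Equivalence of the three notions of independence}\label{sec-main}

We state the equivalence theorem for one ensemble at a time.

\begin{theorem}[The equivalence theorem, Tadaki \cite{T19}]\label{main}
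Let $\Omega,\Omega_1,\dots,\Omega_N$ be alphabets, let $P\in\PS(\Omega)$, and let $X_k\colon\Omega\to\Omega_k$ be computable random variables with distributions $P_k:=X_k(P)$. Suppose that $P_1,\dots,P_{N-1}$ are computable. Then, for each ensemble $\alpha$ for $P$, the following are equivalent.
\begin{enumerate}
\item $X_1,\dots,X_N$ are independent, that is, $(X_1,\dots,X_N)$ has distribution $P_1\times\dots\times P_N$.
\item The ensembles $X_1(\alpha),\dots,X_N(\alpha)$ are independent, that is, $X_1(\alpha)\times\dots\times X_N(\alpha)$ is an ensemble for $P_1\times\dots\times P_N$.
\item For each $k<N$, the sequence $X_k(\alpha)$ is $P_k$-random relative to $X_{k+1}(\alpha),\dots,X_N(\alpha)$.\qed
\end{enumerate}
\end{theorem}

The proof needs one more ingredient, the classical trimming argument (see \cite[Section~6]{BST}).

\begin{proposition}\label{trim}
Let $P_1\in\PS(\Omega_1)$ be computable, and let $P_2\in\PS(\Omega_2)$. If $\alpha_1\times\alpha_2$ is $P_1\times P_2$-random relative to $\beta$, then $\alpha_1$ is $P_1$-random relative to $\alpha_2,\beta$.
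\end{proposition}

\begin{proof}
Suppose that a machine $\mathcal{M}$ with oracles $\alpha_2,\beta$ accepts exactly the elements of a Martin-L\"of $P_1$-test which captures $\alpha_1$. Fix a computable enumeration of $\Omega_1^*$. For $y\in\Omega_2^\infty$ and $n,s\in\N^+$, take those $\sigma$ among the first $s$ strings such that $\abs{\sigma}\le s$ and $\mathcal{M}$, with oracles $y,\beta$, accepts $(n,\sigma)$ within $s$ steps. This finite list is computable from $n,s,y,\beta$. Let $U_{n,s}(y)$ be the union of its cylinders. These sets increase with $s$, and for every $n$ there is an $s$ with
\begin{equation}\label{caught}
  \alpha_1\in U_{n,s}(\alpha_2)\quad\text{and}\quad\Bm{P_1}{U_{n,s}(\alpha_2)}<2^{-n}.
\end{equation}
Thus $\alpha_1\times\alpha_2$ lies in all of the sets
\begin{equation}\label{Vn}
  V_n:=\bigl\{x\times y\bigm|\exists s\;\; x\in U_{n,s}(y)\;\&\;\Bm{P_1}{U_{n,s}(y)}<2^{-n}\bigr\}.
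\end{equation}
They are $\beta$-open because $P_1$ is computable. Each section $V_n^y$ is an increasing union of sets of measure less than $2^{-n}$, so $\Bm{P_1\times P_2}{V_n}\le2^{-n}$ by Fubini's theorem. This contradicts Lemma~\ref{tests}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i)$\Rightarrow$(ii). Apply Lemma~\ref{image} to the random variable $(X_1,\dots,X_N)$.

(ii)$\Rightarrow$(iii). Drop the first $k-1$ factors by Lemma~\ref{image}. Then apply Proposition~\ref{trim} to the two sequences $X_k(\alpha)$ and $X_{k+1}(\alpha)\times\dots\times X_N(\alpha)$.

(iii)$\Rightarrow$(i). By Lemma~\ref{image}, the condition in (iii) holds also for $k=N$, with the empty oracle. Fix $a_1\in\Omega_1,\dots,a_N\in\Omega_N$. Let $c_k(i)$ be $1$ if $X_l(\alpha(i))=a_l$ for all $l=k,\dots,N$, and $0$ otherwise; in particular $c_{N+1}(i)=1$. Put $f_k(j):=2^{-j}\sum_{i=1}^{2^j}c_k(i)$.

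The sequence $c_{k+1}$ is computable from $X_{k+1}(\alpha),\dots,X_N(\alpha)$. So Lemma~\ref{LLN}, applied to $X_k(\alpha)$ with $A=\{a_k\}$ and $c=c_{k+1}$, gives
\[
  \lim_{j\to\infty}\bigl(f_k(j)-P_k(a_k)f_{k+1}(j)\bigr)=0\qquad(k=1,\dots,N).
\]
Since $f_{N+1}(j)=1$, it follows that $f_1(j)\to P_1(a_1)\dotsm P_N(a_N)$. The same lemma, applied to $\alpha$ with every place selected, gives $f_1(j)\to P(X_1=a_1\;\&\dotsb\&\;X_N=a_N)$. The equality of the two limits is (i).
\end{proof}

This yields all the forms of the theorem in \cite[Section~10.4]{T19}. First, ensembles exist and (i) does not mention $\alpha$, so (ii) and (iii) may each be prefixed by ``for every ensemble'' or by ``for some ensemble''. Secondly, the hypothesis on the $P_k$ holds when $P$ is computable. Indeed, we can then find a finite $F\subset\Omega$ with $P(F)>1-\varepsilon$, and $P(F\cap X_k^{-1}(a))$ is within $\varepsilon$ of $P_k(a)$. Finally, the statements for recursive events $A_1,\dots,A_N$ are the case $X_k=\chi_{A_k}$, since events are independent exactly when their indicators are.

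\section{Equivalence without computability of the distributions}\label{sec-general}

The proof of Theorem~\ref{main} uses the computability of a distribution only to check the inequality in \eqref{Vn}. But the test has the sample $x$ at hand, and can check the inequality empirically. The idea of learning the measure from the sequence under test is that of Kjos-Hanssen \cite[Theorem~6.2]{KH}. Here we need not reconstruct the distribution. It is enough to count visits to $U_{n,s}(y)$.

\begin{theorem}\label{general}
Proposition~\ref{trim} holds for every $P_1\in\PS(\Omega_1)$. Consequently, Theorem~\ref{main} holds without the assumption that $P_1,\dots,P_{N-1}$ are computable.
\end{theorem}

\begin{proof}
Follow the proof of Proposition~\ref{trim} as far as \eqref{caught}. Cutting $x$ into consecutive blocks of length $s$ is a computable map which carries $\lambda_{P_1}$ to $\lambda_{P_1\times\dots\times P_1}$, with $s$ factors. Membership in $U_{n,s}(y)$ depends only on the first block. So for fixed $n,s,y$ we may regard $U_{n,s}(y)$ as a decidable event on the alphabet $\Omega_1^s$, of probability $\Bm{P_1}{U_{n,s}(y)}$. Let $\varphi_{n,s,j}(x,y)$ be the relative frequency of this event among the first $2^j$ blocks of $x$. In place of \eqref{Vn}, use the $\beta$-open sets
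\[
  V_n:=\bigl\{x\times y\bigm|\exists s\;\exists j>s+3n\;\; x\in U_{n,s}(y)\;\&\;\varphi_{n,s,j}(x,y)<2^{-n}\bigr\}.
\]

Given $n$, take $s$ as in \eqref{caught}. By Lemma~\ref{image}, both $\alpha_1$ and its sequence of blocks are ensembles. By Lemma~\ref{LLN}, $\varphi_{n,s,j}(\alpha_1,\alpha_2)$ tends to $\Bm{P_1}{U_{n,s}(\alpha_2)}<2^{-n}$ as $j\to\infty$. Hence $\alpha_1\times\alpha_2\in V_n$ for every $n$.

To bound the measure of $V_n$, fix $y$. Since $U_{n,s}(y)$ increases with $s$, the stages $s$ with $\Bm{P_1}{U_{n,s}(y)}\le2\cdot2^{-n}$ together contribute measure at most $2\cdot2^{-n}$ to $V_n^y$. At any other stage, a frequency below $2^{-n}$ differs from the probability by more than $2^{-n}$. Therefore \eqref{cheb} gives
\[
  \Bm{P_1}{V_n^y}\le2\cdot2^{-n}+\sum_{s\ge1}\;\sum_{j>s+3n}4^n2^{-j}=3\cdot2^{-n}.
\]
By Fubini's theorem $(V_n)$ is a $(P_1\times P_2;\beta)$-test, which contradicts Lemma~\ref{tests}. This proves the first claim. The proof of Theorem~\ref{main} now applies unchanged.
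\end{proof}

\section{The other half of van Lambalgen's Theorem}\label{sec-vL}

Nothing above depends on this section. We first prove the generalization of van Lambalgen's Theorem from \cite[Section~10.1]{T19}, using the known argument with sections \cite{DR,BST}.

\begin{theorem}[Generalization of van Lambalgen's Theorem, Tadaki \cite{T19}]\label{gvL}
Let $N\ge2$, and let $P_k\in\PS(\Omega_k)$ and $\alpha_k\in\Omega_k^\infty$ for $k=1,\dots,N$. Suppose that $P_1,\dots,P_{N-1}$ are computable. Then $\alpha_1\times\dots\times\alpha_N$ is $P_1\times\dots\times P_N$-random relative to $\beta$ if and only if each $\alpha_k$ is $P_k$-random relative to $\alpha_{k+1},\dots,\alpha_N,\beta$.
\end{theorem}

\begin{proof}
It suffices to treat $N=2$. The general case follows by induction, with $P_2\times\dots\times P_N$ as the second factor. The ``only if'' part is Proposition~\ref{trim} together with Lemma~\ref{image}.

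For the ``if'' part, let $(W_n)$ be a $(P_1\times P_2;\beta)$-test, and put
\[
  S_n:=\{y\mid\Bm{P_1}{W_{2n}^y}>2^{-n}\}.
\]
These sets are $\beta$-open: from $y$ and $\beta$ we enumerate cylinders whose union is $W_{2n}^y$, and halt when we find that finitely many of them cover measure more than $2^{-n}$. Markov's inequality and Fubini's theorem give $\Bm{P_2}{S_n}\le2^n\Bm{P_1\times P_2}{W_{2n}}=O(2^{-n})$. By Lemma~\ref{tests}, $\alpha_2\notin S_n$ for all large $n$. Thus $(W_{2n}^{\alpha_2})$ is a $(P_1;\alpha_2,\beta)$-test, and $\alpha_1$ avoids one of its members. So $\alpha_1\times\alpha_2$ avoids some $W_{2n}$. As the test was arbitrary, Lemma~\ref{tests} finishes the proof.
\end{proof}

By Theorem~\ref{general}, the ``only if'' part needs no computability. The ``if'' part does. The reason, noted by Day and Reimann \cite[Section~1]{DR} for their notion of randomness, is that one sequence can be coded into the measure of the other.

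\begin{proposition}\label{counter}
There are $P_1,P_2\in\PS(\{0,1\})$, an ensemble $\alpha_2$ for $P_2$, and a sequence $\alpha_1$ which is $P_1$-random relative to $\alpha_2$, such that $\alpha_1\times\alpha_2$ is not an ensemble for $P_1\times P_2$.
\end{proposition}

\begin{proof}
Let $P_2$ be the fair coin and $\alpha_2$ an ensemble for it. Put $r(y):=\sum_iy(i)2^{-i}$ and $P_1(1):=r(\alpha_2)$, and let
\[
  V_n:=\Bigl\{x\times y\Bigm|\Bigl\lvert r(y)-8^{-n}\sum_{i=1}^{8^n}x(i)\Bigr\rvert<2^{-n}\Bigr\}.
\]
Under $\lambda_{P_2}$ the real $r(y)$ is uniform on $[0,1]$. Hence $\Bm{P_1\times P_2}{V_n}\le2\cdot2^{-n}$, and $(V_n)$ is a test with the empty oracle. By \eqref{cheb}, the complement of $V_n^{\alpha_2}$ has $\lambda_{P_1}$-measure at most $2^{-n}$. By the Borel--Cantelli lemma, almost every $\alpha_1$ satisfies $\alpha_1\times\alpha_2\in V_n$ for all large $n$, and then the pair is not an ensemble by Lemma~\ref{tests}. Almost every $\alpha_1$ is also $P_1$-random relative to $\alpha_2$.
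\end{proof}

\section{Concluding remarks}\label{sec-end}

The ``if'' half of van Lambalgen's Theorem has to establish the randomness of a pair from information about its two components. In the equivalence theorem all components come from one ensemble, so their joint record is known from the outset to be random for some distribution. It remains only to identify that distribution, and counting frequencies does this. This is why that half can be left out, and why, for computable random variables on an r.e.\ sample space, the equivalence holds for arbitrary distributions.

\end{document}
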